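# CONVEX ARM SELECTION LOSES AT MOST ONE DIMENSION UNDER LOG-SEMICONVEX CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local certification lets an agent in a clustered linear bandit share data once its own estimate is accurate. Its cost depends on how much information survives reward-driven arm selection. For $K$ Gaussian-perturbed arms in $\mathbb R^d$, every convex score fixed before the contexts are seen is known to keep an $\Omega(1/\log K)$ fraction of the variance in each direction. We show that the losses over all directions add up to less than one dimension. If each arm's log-density, given the other arms, has curvature at least $-1/\sigma^2$, then the selected arm has covariance at least $\sigma^2(I-D)$, where $D\succeq0$ and $\operatorname{tr}D\le1-1/(2\log K+6)$. The arms may be dependent and non-Gaussian. Gaussian examples show that the form of the bound and the constant $2$ are asymptotically optimal. The proof rests on a sharp variance inequality for complements of convex sets.

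We then determine the worst-case cost of certification under isotropic Gaussian perturbations with centers of norm at most $\sigma\sqrt{2(d+\log K)}$. For noise level $R$, small accuracy $\varepsilon$ and failure probability $\delta\le1/16$, the optimal fixed number of rounds is of order $R^2(d+\log K\log(1/\delta))/(\sigma^2\varepsilon^2)$. Lightly regularized least squares needs $d\log K$ in place of $d$ for some predictable linear score.

## 1 INTRODUCTION

Online clustering of bandits pools the observations of agents who share a preference vector (Gentile et al., 2014). Deciding whom to pool requires estimates that are accurate in Euclidean norm, so the selected arms must carry information in every direction. A learner that maximizes reward has no reason to select such arms.

The LC-CLUB paper (Anonymous, 2026) shows that Gaussian perturbations resolve this conflict. Its Theorem 2 states that the maximizer of a predictable convex score, such as the LinUCB index, retains a fraction $1/(256\log(2eK))$ of the perturbation covariance. The resulting certification count multiplies the dimension $d$ by $\log K$. Its Appendix B asks for a general condition on the contexts that guarantees information growth for the selector actually in use.

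That theorem allows all $d$ directions to be poor at once. A linear score with isotropic Gaussian perturbations can damage only its own direction, because the orthogonal coordinates are independent of the selection. This reasoning fails for curved scores, which depend on all coordinates, and for non-Gaussian contexts. Our first question is:

> *How many directions can convex selection damage, and for which context laws?*

We prove that the total damage is less than one dimension, for every $K$ and $d$. A one-sided curvature bound on the log-density suffices, and Gaussians are asymptotically the worst case.

One weak direction can still be expensive, because it may be chosen after the reward noise is observed. This leads to a second question:

> *Can certification pay the factor $\log K$ once, instead of once per dimension?*

For the ridge estimator used in LC-CLUB, the answer is no in the worst case over convex scores. It becomes yes after one coordinate of the estimate is recomputed.

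**Main contributions.**

- *A variance inequality outside convex sets.* Among log-semiconvex laws conditioned to avoid a convex set, a Gaussian conditioned on a half-space has the least total variance, for given curvature bound and conditioning probability (Theorem 1).
- *A general information condition.* Under conditionally log-semiconvex contexts, convex selection loses less than one dimension. Every covariance eigenvalue except the smallest is at least $\sigma^2/2$ (Theorem 2).
- *Matching examples.* Every design permitted by this bound is approached under Gaussian contexts as $K\to\infty$. For $d\ge3$ and unrestricted centers, the best coefficient in the LC-CLUB covariance bound is $(1+o(1))/(2\log K)$ (Theorem 3).
- *Optimal certification.* In the Gaussian benchmark of Section 3, a two-stage estimator attains the optimal fixed count for small accuracy, up to constants. Ridge regression does not (Theorems 4 and 5).

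## 2 Related Work

**Information growth under smoothing.** Kannan et al. (2018) introduced the smoothed analysis of greedy selection. They condition on a competing threshold and rotate the score onto one coordinate. Sivakumar et al. (2020) give the eigenvalue bound $c\sigma^2/\log K$ for greedy selection, and Li et al. (2025) bring smoothed contexts to clustering of bandits. Anonymous (2026) treats all finite convex scores. We borrow two steps from that proof: conditioning on the competing arms, and applying Jensen's inequality to the winning probabilities. Its one-dimensional variance lemma is replaced here by Theorem 1.

**Non-Gaussian contexts.** Kim & Oh (2024) analyze greedy selection under local anti-concentration, a bound on the gradient of the log-density that also permits dependent arms. Their class contains bounded laws, which ours does not. Our condition covers nonlinear scores and gives dimension-free constants for the entire spectrum.

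Table 1: Lower bounds on the selected arm's second moment, in units of $\sigma^2$.

| Work | Selection | Contexts | Smallest eigenvalue | $j$-th smallest, $j\ge2$ |
|---|---|---|---|---|
| Sivakumar et al. (2020) | Linear score | Gaussian-perturbed | $c/\log K$ | Same bound stated |
| Anonymous (2026) | Convex score | Gaussian-perturbed | $1/(256\log(2eK))$ | Same bound stated |
| Theorem 2 | Convex rejection regions | Log-semiconvex, possibly dependent | $1/(2\log K+6)$ | $1-1/j$ |

**Gaussian inequalities.** With no conditioning, Theorem 1 is a consequence of the Cramér–Rao inequality. Its Gaussian case is closely related to the inequality of Ehrhard (1983), whose infinitesimal form is studied by Kolesnikov & Milman (2016). Our proof does not use Ehrhard's inequality. Its last step uses the one-dimensional case of the contraction theorem of Caffarelli (2000), which we prove directly.

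**Regression with adaptive designs.** Our second stage adapts the decorrelating weights of Deshpande et al. (2018). Aligning later covariates with earlier noise is a known way to inflate least-squares error (Lattimore & Szepesvári, 2020, Chapter 20; Lattimore, 2023). Theorem 5(b) shows that this remains possible under smoothing.

## 3 Model and Assumptions

**Notation.** Let $Z\sim\mathcal N(0,1)$ have density $\varphi$ and upper tail $\bar\Phi$. For $0<p<1$, define
$$z_p=\bar\Phi^{-1}(p),\qquad \nu(p)=\operatorname{Var}(Z\mid Z>z_p).$$
Set $\nu(1)=1$ and $\nu_K=\nu(1/K)$. Lemma 1 shows that $\nu_K\ge1/(2\log K+6)$. The letters $c,C$ denote positive absolute constants.

We follow one agent on its own clock $t=1,2,\dots$. In round $t$ the learner sees $K\ge2$ contexts $x_{t,a}\in\mathbb R^d$, selects $x_t=x_{t,a_t}$, and observes $r_t=\langle x_t,\theta\rangle+\eta_t$. The noise is $R$-sub-Gaussian given the history, the contexts and the action.

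The field $\mathcal P_t$ contains everything determined before the contexts are drawn. This includes other agents' data and the learner's random seed for the round. An agent that stops arriving can be continued with fictitious rounds, so we need no assumption on arrival frequencies.

Call a positive density $f$ **$\sigma$-log-semiconvex** if $\log f(x)+\|x\|^2/(2\sigma^2)$ is convex. For smooth $f$, this means $\nabla^2\log f\succeq-I/\sigma^2$.

**Assumption 1** (Log-semiconvex contexts). Given $\mathcal P_t$, the contexts have finite second moments. Given also the other $K-1$ contexts, each $x_{t,a}$ has a $\sigma$-log-semiconvex density.

**Assumption 2** (Convex selection). The action $a_t$ is a measurable function of $\mathcal P_t$ and the contexts. When $\mathcal P_t$ and all contexts except $x_{t,a}$ are fixed, the *rejection region* $\{x_{t,a}:a_t\ne a\}$ is convex.

**Assumption 3** (Tails). For a known $L$,
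$$\textstyle\sum_a\mathbb E\big[\|x_{t,a}\|^2\mathbf 1\{\|x_{t,a}\|>L\}\mid\mathcal P_t\big]\le\nu_K\sigma^2/2 .$$

**Remark 1** (Examples). Assumption 1 holds for the Gaussian-perturbed contexts of LC-CLUB, with $\sigma=\sigma_-$. It holds for jointly Gaussian arms whose covariance given the other arms is at least $\sigma^2I$. It also holds for adversarial centers plus independent coordinates that are logistic with scale $s$ (take $\sigma^2=2s^2$) or Student with $q>2$ degrees of freedom (take $\sigma^2=q/(q+1)$).

Assumption 2 holds when $a_t$ maximizes predictable quasi-convex scores with smallest-index ties, because each rejection region is a sublevel set. This covers greedy selection, linear Thompson sampling, and personal or pooled LinUCB.

**Remark 2** (Gaussian benchmark). By the *Gaussian benchmark* we mean conditionally independent contexts $\mathcal N(\mu_{t,a},\sigma^2I)$ with predictable centers of norm at most $\sigma\sqrt{2(d+\log K)}$. A standard Gaussian vector $G$ has $\mathbb Ee^{\|G\|^2/4}=2^{d/2}$, so Assumption 3 holds with $L^2=C\sigma^2(d+\log K)$.

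## 4 The Information Lost by Convex Selection

Given its competitors, the winning arm is distributed as a context conditioned to avoid a convex set. The following inequality controls such laws.

**Theorem 1** (Variance outside a convex set). *Let $Y$ have a $\sigma$-log-semiconvex density on $\mathbb R^k$. Let $\mathcal C$ be convex, with $p=\mathbb P(Y\notin\mathcal C)>0$. For every $y\in\mathbb R^k$,*
$$\mathbb E\big[\|Y-y\|^2\mid Y\notin\mathcal C\big]\ge\sigma^2\big(k-1+\nu(p)\big).\tag{1}$$
*Equality holds when $Y\sim\mathcal N(0,\sigma^2I)$, $\mathcal C$ is a half-space, and $y$ is the conditional mean.*

**Proof sketch.** There are four steps, carried out in Appendix A.1.

1. Dilation about a point of $\mathcal C$ maps its complement into itself. This gives an integration-by-parts inequality.
2. The mean gradient of the log-density singles out one direction.
3. Convexity discards the other $k-1$ directions and leaves a one-dimensional expression.
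4. A monotone map compares that expression with its Gaussian counterpart.

**Theorem 2** (At most one dimension is lost). *Under Assumptions 1 and 2, there are $\mathcal P_t$-measurable matrices $D_t\succeq0$ such that*
$$\operatorname{Cov}(x_t\mid\mathcal P_t)\succeq\sigma^2(I-D_t),\qquad\operatorname{tr}D_t\le1-\nu_K.\tag{2}$$
*Suppose Assumption 3 also holds, and put $\bar x_t=x_t\mathbf 1\{\|x_t\|\le L\}$. With probability at least $1-\delta$, for all $n\ge n_0(\delta):=16L^2\log(d/\delta)/(\nu_K\sigma^2)$,*
$$\sum_{t\le n}x_tx_t^\top\succeq\sum_{t\le n}\bar x_t\bar x_t^\top\succeq\frac{\sigma^2n}{4}\Big(I-\frac1n\sum_{t\le n}D_t\Big).\tag{3}$$

**Comparison with prior guarantees.** By (2), the $j$-th smallest eigenvalue of the covariance is at least $\sigma^2(1-(1-\nu_K)/j)$. Moreover,
$$\operatorname{tr}\big[\operatorname{Cov}(x_t\mid\mathcal P_t)^{-1}\big]\le\frac{d-1+1/\nu_K}{\sigma^2}\le\frac{d+2\log K+5}{\sigma^2}.$$
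The LC-CLUB bound gives $256\,d\log(2eK)/\sigma^2$ for this quantity. For Gaussian perturbations with covariance $\Sigma_t$, whitening turns (2) into the bound $\Sigma_t^{1/2}(I-D_t)\Sigma_t^{1/2}$, which strengthens inequality (9) of that paper.

**Remark 3** (Convexity is needed). Selecting the shorter of two standard Gaussian vectors lowers the total variance by $\frac12\mathbb E|\chi_d^2-\tilde\chi_d^2|\sim\sqrt{2d/\pi}$. Without Assumption 2, the loss is therefore unbounded even for $K=2$.

**Theorem 3** (Sharpness). *There are numbers $\beta_K=(1+o(1))/(2\log K)$ such that the following hold for large $K$. All contexts are independent Gaussians with covariance $\sigma^2I$.*

*(a) For every $D\succeq0$ with $\operatorname{tr}D\le1-\beta_K$, some deterministic schedule of centers and quasi-convex scores gives $n^{-1}\sum_{t\le n}x_tx_t^\top\to\sigma^2(I-D)$ almost surely.*

*(b) If $d\ge3$, then for every $\beta>\beta_K$ there are centers and a finite convex score with $\lambda_{\min}(\operatorname{Cov}(x_t))\le\beta\sigma^2$.*

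Since $\beta_K/\nu_K\to1$, the trace constraint in (2) describes the worst designs, including the leading constant in the weakest direction.

## 5 Certification with One Weak Direction

The estimator below only processes data. The arms may be chosen by any rule satisfying Assumption 2, including personal LinUCB.

**Algorithm 1: Least squares with one recomputed coordinate**

**Input:** $L$, $n$, and the observations $(\bar x_t,r_t)$ for $t\le2n$.

1. Set $S=\sum_{t\le n}\bar x_t\bar x_t^\top$. Let $v$ be a unit eigenvector for its smallest eigenvalue, and let $P=I-vv^\top$.
2. Set $\theta^\perp=PS^{\dagger}\sum_{t\le n}r_t\bar x_t$ and $g_n=0$.
3. For $t=n+1,\dots,2n$, set $w_t=v-g_{t-1}/L^2$, then $z_t=\langle w_t,\bar x_t\rangle$, then $g_t=g_{t-1}+z_tP\bar x_t$.
4. With sums over $n<t\le2n$ and $0/0=0$, return
$$\widehat\theta=\theta^\perp+\frac{\sum_tz_t\big(r_t-\langle\bar x_t,\theta^\perp\rangle\big)}{\sum_tz_t\langle v,\bar x_t\rangle}\,v .$$

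The first stage is accurate in all directions orthogonal to $v$. The second stage estimates the remaining scalar. Its weights are fixed before each reward is seen, and they prevent the first-stage error from being amplified.

**Theorem 4** (Certification accuracy). *Under Assumptions 1–3, if $n\ge n_0(\delta/5)$, then with probability at least $1-\delta$,*
$$\|\widehat\theta-\theta\|\le\frac{6R}{\sigma\sqrt n}\left[\sqrt{d\log\Big(1+\frac{8L^2}{d\sigma^2}\Big)+2\log\frac5\delta}+\sqrt{\frac{\log(5/\delta)}{\nu_K}}\right].\tag{4}$$

**Certification threshold.** In the Gaussian benchmark, $d\log(1+8L^2/(d\sigma^2))=O(d+\log K)$. For $\delta\le1/2$, accuracy $\varepsilon$ is therefore reached after
$$O\left(\frac{R^2}{\sigma^2\varepsilon^2}\Big(d+\log K\log\frac1\delta\Big)+n_0(\delta/5)\right)\tag{5}$$
rounds. The second term does not depend on $\varepsilon$.

Now take $u$ agents whose distinct preference vectors are at least $\widetilde\gamma$ apart. Use $\varepsilon=\widetilde\gamma/5$ and failure level $\delta/u$, and store each agent's estimate when it reaches this count. With probability at least $1-\delta$, two stored estimates are within $\widetilde\gamma/2$ exactly when the agents share a cluster. The LC-CLUB admission test is then correct for all certified pairs.

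The corresponding count in that paper, its equation (42), has $(d+\log(u/\delta))\log K$ in place of $d+\log K\log(u/\delta)$, with a further logarithm multiplying $d$.

## 6 Lower Bounds for Certification

**Theorem 5** (Limits of certification). *Let $K\ge3$ and let the noise be independent $\mathcal N(0,R^2)$. The Gaussian benchmark contains instances with the following properties.*

*(a) (All estimators.) There is an i.i.d. context law for which the following holds. Let $\delta\le1/16$ and $\varepsilon\le B/6$. Suppose a policy and an estimator achieve $\mathbb P_\theta(\|\widehat\theta-\theta\|>\varepsilon)\le\delta$ after $n$ rounds, for all $\|\theta\|\le B$. If the policy's expected regret at $\theta_0=Be_1/2$ is at most $\sigma Bn/(\log K)^{3/2}$, then*
$$n\ge\frac{cR^2}{\sigma^2\varepsilon^2}\Big(d+\log K\log\frac1\delta\Big).\tag{6}$$

*(b) (Ridge regression.) For each $n\ge d\log K$, there are predictable centers and predictable linear scores such that, for $\theta=0$ and every $0\le\lambda\le\sigma^2n/\log K$, the ridge estimate after $n$ rounds satisfies*
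$$\mathbb P\left(\|\widehat\theta_\lambda-\theta\|\ge\frac{cR}{\sigma}\sqrt{\frac{d\log K}{n}}\right)\ge\frac25 .$$

The fixed score $\langle e_1,x\rangle$ has zero regret at $\theta_0$. Hence (6) matches (5), in the worst case over convex scores, whenever the first term of (5) dominates.

Part (a) also applies to any fixed policy with sublinear regret, convex or not, once $\varepsilon$ is small enough. Indeed, inequality (15) below needs no regret condition and forces $n\to\infty$ as $\varepsilon\to0$.

Part (b) shows that no analysis of ridge regression that covers all predictable convex scores can remove the product $d\log K$ in this range of $\lambda$.

## 7 Conclusion

Under log-semiconvex contexts, convex selection costs less than one dimension of variance, and Gaussian examples attain this limit asymptotically. In the Gaussian benchmark and for small accuracy, the optimal certification count pays $\log K$ only on its confidence term. Appendix B lists what remains open.

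## A PROOFS

### A.1 Variance Outside a Convex Set

We first record the properties of $\nu$. Write $\ell(p)=\mathbb E[Z\mid Z>z_p]=\varphi(z_p)/p$ and $\rho(p)=\ell(p)-z_p>0$. Integration by parts gives
$$\nu(p)=1-\ell(p)\rho(p).\tag{7}$$

**Lemma 1** (The Gaussian half-line). *The function $h(p)=p\nu(p)$, with $h(0)=0$, is continuous and convex on $[0,1]$. Moreover, $\nu(p)\ge1/(2\log(1/p)+6)$, and $\nu(p)\le\rho(p)^2\le z_p^{-2}$ for $p<1/2$.*

*Proof.* With $z=z_p$, we have $h=p+z\varphi(z)-\varphi(z)^2/p$ and $dz/dp=-1/\varphi(z)$. Differentiation gives $h'=\rho^2$ and $d\rho/dz=-\nu<0$. Thus $\rho$ increases with $p$, the function $h$ is convex, and
$$\nu(p)=\frac1p\int_0^p\rho(s)^2\,ds\le\rho(p)^2 .$$
By (7),
$$1=\nu+\rho(\rho+z)\le2\rho^2+\tfrac12(z_+^2\rho^2+1).$$
Hence $\rho^2\ge1/(z_+^2+4)\ge1/(2\log(1/p)+4)$. The average of $\log(1/s)$ over $(0,p)$ is $\log(1/p)+1$, so Jensen's inequality gives the lower bound on $\nu$. Finally, (7) gives $\rho z\le1$, which is the upper bound. □

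**Lemma 2** (One-dimensional contraction). *Let $f_1$ be a smooth $1$-log-semiconvex density on $\mathbb R$ with upper tail $\bar F$. Then $\xi=\bar\Phi^{-1}\circ\bar F$ is increasing and $1$-Lipschitz.*

*Proof.* We have $\xi'(t)=f_1(t)/\varphi(\xi(t))>0$. Put $a=(\log f_1)'(t)$. For all real $s$,
$$f_1(t+s)\ge f_1(t)e^{as-s^2/2}=\xi'(t)\,\varphi(\xi(t)+s)\,e^{(a+\xi(t))s}.$$
If $a+\xi(t)\ge0$, integrating over $s>0$ gives $\bar F(t)\ge\xi'(t)\bar F(t)$. Otherwise, integrating over $s<0$ gives $1-\bar F(t)\ge\xi'(t)(1-\bar F(t))$. In both cases $\xi'(t)\le1$. □

**Proof of Theorem 1.** The equality case is immediate. For the inequality, scale so that $\sigma=1$. Write the density as $f(x)=\exp(\psi(x)-\|x\|^2/2)$ with $\psi$ finite and convex. If $\mathcal C$ is empty, replace it by a single point. Put $A=\mathbb R^k\setminus\mathcal C$.

*Reduction.* The claim involves only the integrals $\int f$, $\int_Af$ and $\int_A\|x-y\|^2f$, and $\nu$ is continuous on $(0,1]$. The function $\psi$ is an increasing limit of maxima of finitely many affine functions. Each such maximum is a uniform limit of its log-sum-exp smoothings. By monotone and dominated convergence, after renormalizing, we may assume that $\psi$ is smooth with bounded gradient. Then $f$ and $\nabla f$ have Gaussian decay, which justifies the differentiations and integrations by parts below.

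Let $X$ have density $f\mathbf 1_A/p$. Translations and rotations preserve the form of $f$, so assume $\mathbb EX=0$. Put
$$U=\nabla\psi(X),\qquad\Delta=k-\mathbb E\|X\|^2.$$
It suffices to show that $\Delta\le1-\nu(p)$.

*Step 1: dilation.* Let $z\in\mathcal C$, $x\in A$ and $s>0$. Then $x+s(x-z)\in A$, since otherwise $x$ would lie between two points of $\mathcal C$. A change of variables gives
$$(1+s)^k\int_Af\big(x+s(x-z)\big)\,dx\le\int_Af,$$
with equality at $s=0$. The right derivative at $0$ yields $k+\mathbb E\langle X-z,U-X\rangle\le0$. Since $\mathbb EX=0$,
$$\Delta\le\langle z,\mathbb EU\rangle-\mathbb E\langle X,U\rangle\qquad\text{for all }z\in\mathcal C.\tag{8}$$

*Step 2: the distinguished direction.* For a $\sigma$-field $\mathcal G$, write $\bar X=\mathbb E[X\mid\mathcal G]$ and $\bar U=\mathbb E[U\mid\mathcal G]$. Convexity of $\psi$ and Jensen's inequality give
$$\mathbb E\langle X,U\rangle-\mathbb E\langle\bar X,\bar U\rangle=\mathbb E\langle X-\bar X,\nabla\psi(X)\rangle\ge\mathbb E\psi(X)-\mathbb E\psi(\bar X)\ge0.\tag{9}$$
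Taking $\mathcal G$ trivial shows that $\mathbb E\langle X,U\rangle\ge0$. If $\mathbb EU=0$, then (8) gives $\Delta\le0$ and we are done. This includes the case $p=1$, where integration by parts gives $\mathbb EU=\mathbb EX$.

Otherwise, rotate so that $\mathbb EU=-\omega e_1$ with $\omega>0$. Let $b=\sup_{z\in\mathcal C}z_1$. By (8), $b$ is finite and
$$\Delta\le b\,\mathbb EU_1-\mathbb E\langle X,U\rangle.\tag{10}$$

*Step 3: reduction to one coordinate.* Fix $\tau\ge b$, and let $\mathcal G$ be generated by $\max\{X_1,\tau\}$. For $t>b$, the whole hyperplane $\{x_1=t\}$ lies in $A$. Integration by parts within it gives $\mathbb E[U_j-X_j\mid X_1=t]=0$ for $j\ge2$.

For these $j$ we also have $\mathbb E[U_j-X_j]=0$. Subtracting shows that $\mathbb E[(U_j-X_j)\mathbf 1\{X_1\le\tau\}]=0$. Therefore $\bar U_j=\bar X_j$ for all $j\ge2$, and (9) gives $\mathbb E\langle X,U\rangle\ge\mathbb E[\bar X_1\bar U_1]$.

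Let $f_1$ be the first marginal of $f$. The function
$$f_1(t)e^{t^2/2}=\int e^{\psi(t,x')-\|x'\|^2/2}\,dx'$$
is log-convex by Hölder's inequality. Hence $g(t)=(\log f_1)'(t)+t$ is nondecreasing. For $t>b$, the variable $X_1$ has density $m(t)=f_1(t)/p$, and $\mathbb E[U_1\mid X_1=t]=g(t)$.

Put $\Gamma(\tau)=\mathbb E[U_1\mathbf 1\{X_1\le\tau\}]$. From (10),
$$\Delta\le\mathbb E\big[(b-\bar X_1)\bar U_1\big]=\big(b-\mathbb E[X_1\mid X_1\le\tau]\big)\Gamma(\tau)+\int_\tau^\infty(b-t)g(t)m(t)\,dt,$$
where the first term is zero if $\{X_1\le\tau\}$ is null. We now choose $\tau$.

- If $\Gamma(b)\le0$, take $\tau=b$. The first term is then nonpositive.
- If $\Gamma(b)>0$, choose $\tau>b$ with $\Gamma(\tau)=0$. This is possible because $\Gamma$ is continuous and tends to $-\omega$. Then $\int_\tau^\infty gm=-\omega<0$, so monotonicity forces $g<0$ on $(b,\tau]$. The integrand $(b-t)g(t)m(t)$ is positive there, and we may extend the integral down to $b$.

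In both cases $\Delta\le\int_b^\infty(b-t)g(t)m(t)\,dt$. Since $gm=m'+tm$, integration by parts and $\mathbb EX_1=0$ give
$$\Delta\le\mathbb P(X_1>b)-\operatorname{Cov}\big(X_1,(X_1-b)_+\big).\tag{11}$$

*Step 4: comparison with a Gaussian.* Let $\xi$ be the map of Lemma 2 for $f_1$, and define
$$\zeta(t)=\bar\Phi^{-1}\big(p\,\mathbb P(X_1>t)\big).$$
This function is nondecreasing. We have $p\,\mathbb P(X_1>t)\le\bar F(t)$, with equality for $t\ge b$. Hence $\zeta\ge\xi$, with equality on $[b,\infty)$.

Since $X_1$ has a density, $W=\zeta(X_1)$ has the law of $Z$ given $Z>z_p$. With $\kappa=\zeta(b)\ge z_p$, we have $\mathbb P(X_1>b)=\mathbb P(W>\kappa)$.

Let $t>t'$ with $t>b$. Lemma 2 gives
$$0\le\zeta(t)-\zeta(t')\le\xi(t)-\xi(t')\le t-t',$$
$$0\le(\zeta(t)-\kappa)_+-(\zeta(t')-\kappa)_+=\xi(t)-\xi(\max\{t',b\})\le(t-b)_+-(t'-b)_+.$$
When $t'<t\le b$, both differences of positive parts vanish. Multiply these inequalities and take expectations over two independent copies of $X_1$. This gives
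$$\operatorname{Cov}\big(X_1,(X_1-b)_+\big)\ge\operatorname{Cov}\big(W,(W-\kappa)_+\big).$$
Gaussian integration by parts gives $\mathbb E[W(W-\kappa)_+]=\mathbb P(W>\kappa)$. Substituting into (11), and using $\mathbb EW>0$ and (7),
$$\Delta\le\mathbb EW\cdot\mathbb E(W-\kappa)_+\le\mathbb EW\cdot\mathbb E(W-z_p)=\ell(p)\rho(p)=1-\nu(p).\qquad\square$$

### A.2 Information Growth

**Lemma 3** (Matrix accumulation). *Let $Y_t$ be $d\times d$ matrices determined by the end of round $t$, with $0\preceq Y_t\preceq I$. Put $c_0=1-1/e$. With probability at least $1-\delta$, for all $n$,*
$$\sum_{t\le n}Y_t\succeq c_0\sum_{t\le n}\mathbb E[Y_t\mid\mathcal P_t]-\log(d/\delta)\,I.$$

*Proof.* This is the standard matrix Chernoff argument. For a fixed symmetric $H$ and a random symmetric $M$, we have $\mathbb E\operatorname{tr}e^{H+M}\le\operatorname{tr}\exp(H+\log\mathbb Ee^M)$ (Tropp, 2012, Corollary 3.3). Since $e^{-Y_t}\preceq I-c_0Y_t$,
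$$\log\mathbb E[e^{-Y_t}\mid\mathcal P_t]\preceq-c_0\,\mathbb E[Y_t\mid\mathcal P_t].$$
Thus $\operatorname{tr}\exp\sum_{t\le n}(c_0\mathbb E[Y_t\mid\mathcal P_t]-Y_t)$ is a nonnegative supermartingale starting at $d$. Ville's inequality completes the proof. □

**Proof of Theorem 2.** Condition on $\mathcal P_t$. Let $D_t$ be the positive part of $I-\operatorname{Cov}(x_t)/\sigma^2$. Let $\Pi$ project onto its range, and let $k$ be its rank. We may assume $k\ge1$.

Fix an arm $a$, and condition further on the other contexts and on $(I-\Pi)x_{t,a}$. The density of $\Pi x_{t,a}$ is proportional to the restriction of a $\sigma$-log-semiconvex density to an affine subspace. It is therefore $\sigma$-log-semiconvex. The rejection region meets this subspace in a convex set.

Let $\pi_a$ be the conditional probability that $a$ is selected, so that $\sum_a\mathbb E\pi_a=1$. Apply Theorem 1, remove the conditioning, and sum over $a$. By the convexity of $h$,
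$$\mathbb E\|\Pi(x_t-\mathbb Ex_t)\|^2\ge\sigma^2\sum_a\mathbb E\big[(k-1)\pi_a+h(\pi_a)\big]\ge\sigma^2\big(k-1+Kh(1/K)\big).$$
The left side equals $\sigma^2(k-\operatorname{tr}D_t)$, and $Kh(1/K)=\nu_K$. This proves (2).

Since $I-D_t\succeq\nu_KI$, Assumption 3 gives
$$\mathbb E[\bar x_t\bar x_t^\top\mid\mathcal P_t]\succeq\tfrac12\sigma^2(I-D_t)\succeq\tfrac12\nu_K\sigma^2I.\tag{12}$$
Apply Lemma 3 to $Y_t=\bar x_t\bar x_t^\top/L^2$. For $n\ge n_0(\delta)$, we have $L^2\log(d/\delta)I\preceq\frac{\sigma^2}{16}\sum_{t\le n}(I-D_t)$. Since $c_0/2-1/16>1/4$, inequality (3) follows. □

### A.3 Extremal Examples

**Proof of Theorem 3.** Take $\sigma=1$, $p=(\log K)/K$ and $\tau=z_p$. Then $\tau^2\sim2\log K$.

*(a)* Give every arm the center $\mu$. For a unit vector $v$, use the quasi-convex score $\mathbf 1\{\langle v,x-\mu\rangle>\tau\}$. It selects the first arm above the threshold, or arm 1 if there is none.

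Put $Y=\langle v,x_t-\mu\rangle-\tau$ and $\beta_K=\operatorname{Var}Y$. If some arm exceeds the threshold, then $Y$ has the law of $Z-\tau$ given $Z>\tau$. By Lemma 1,
$$\beta_K\le\mathbb E(Y-\rho(p))^2\le\nu(p)+(1-p)^{K-1}\,\mathbb E(Z-\tau-\rho(p))^2\le\tau^{-2}+O\Big(\frac{\log K}K\Big).$$
Theorem 2 gives $\beta_K\ge\nu_K$, so $\beta_K\sim1/(2\log K)$.

The component of $x_t-\mu$ orthogonal to $v$ is standard Gaussian and independent of $Y$. Choosing $\mu=-(\tau+\mathbb EY)v$ therefore gives
$$\mathbb Ex_tx_t^\top=I-(1-\beta_K)vv^\top.$$
Write $D=\sum_jd_jv_jv_j^\top$ in an orthonormal eigenbasis. Use direction $v_j$ on a fraction $d_j/(1-\beta_K)$ of the rounds. On the remaining rounds, use zero centers and a constant score. The strong law of large numbers gives the claim.

*(b)* We approximate the threshold rule for $v=e_1$ by a convex score. Choose distinct unit vectors $\omega_1,\dots,\omega_K\in\mathbb R^2$, and give arm $a$ the center $(-\tau,\Lambda\omega_a,0,\dots,0)$. For $x=(y,y',y'')\in\mathbb R\times\mathbb R^2\times\mathbb R^{d-3}$, use the score
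$$s(x)=\max\Big\{0,\ \max_{j\le K}\big[J^{K-j}y+\Lambda^{-1/2}(\langle\omega_j,y'\rangle-\Lambda)\big]\Big\}.$$

Fix the perturbations, and let $y_a$ be the first coordinate of arm $a$. It does not depend on $\Lambda$ or $J$. As $\Lambda\to\infty$, the terms with $j\ne a$ in that arm's score tend to $-\infty$. Its score therefore tends to $J^{K-a}(y_a)_+$, and is eventually exactly zero if $y_a<0$.

Now let $J\to\infty$. Almost surely, the winner becomes the first arm with $y_a>0$, or arm 1 if there is none. The winner's first coordinate is bounded in absolute value by $\max_a|y_a|$, so its variance tends to $\beta_K$ by dominated convergence. □

### A.4 Analysis of Algorithm 1

**Proof of Theorem 4.**

*First stage.* By (3), with probability at least $1-\delta/5$, the matrix $S$ is invertible and all its eigenvalues except the smallest are at least $\lambda_0=\sigma^2n/8$.

Put $M=\sum_{t\le n}\eta_t\bar x_t$. The self-normalized inequality (Abbasi-Yadkori et al., 2011, Theorem 1) states that, with probability at least $1-\delta/5$,
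$$M^\top(S+\lambda_0I)^{-1}M\le R^2\big[\log\det(I+S/\lambda_0)+2\log(5/\delta)\big].$$
The first-stage error is $\vartheta:=P\theta-\theta^\perp=-PS^{-1}M$. For $\lambda\ge\lambda_0$ we have $\lambda^{-2}\le2/(\lambda_0(\lambda+\lambda_0))$. Expanding in the eigenbasis of $S$ and using $\operatorname{tr}S\le nL^2$ gives
$$\|\vartheta\|^2\le\frac{16R^2}{\sigma^2n}\Big[d\log\Big(1+\frac{8L^2}{d\sigma^2}\Big)+2\log\frac5\delta\Big].\tag{13}$$

*Second stage.* All sums now run over $n<t\le2n$. Put $Q=\sum z_t^2$ and $N=\sum z_t\langle v,\bar x_t\rangle$. Each $g_t$ is orthogonal to $v$, so
$$\|g_t\|^2\le\|g_{t-1}\|^2+2z_t\langle g_{t-1},\bar x_t\rangle+L^2z_t^2.$$
Also $\langle v,\bar x_t\rangle=z_t+\langle g_{t-1},\bar x_t\rangle/L^2$. Summing over $t$ gives the pathwise bound
$$N\ge\frac Q2+\frac{\|g_{2n}\|^2}{2L^2}\ge\max\Big\{\frac Q2,\ \frac{\sqrt Q\,\|g_{2n}\|}{L}\Big\}.$$
Clipped rounds have $z_t=0$. Substituting the reward model into the estimator, whenever $Q>0$,
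$$|\langle v,\widehat\theta-\theta\rangle|=\frac{|\langle g_{2n},\vartheta\rangle+\sum z_t\eta_t|}{N}\le\frac{L\|\vartheta\|}{\sqrt Q}+\frac{2|\sum z_t\eta_t|}{Q}.\tag{14}$$

The vector $w_t$ is $\mathcal P_t$-measurable, and $\|w_t\|\ge\langle v,w_t\rangle=1$. Apply Lemma 3 in dimension one to $z_t^2/(L^2\|w_t\|^2)$, and use (12). With probability at least $1-\delta/5$,
$$Q\ge q:=\nu_K\sigma^2n/4\ge4L^2.$$

For fixed $s>0$, each of the two variables $\exp(\pm s\sum z_t\eta_t-s^2R^2Q/2)$ has mean at most one. Thus, with probability at least $1-2\delta/5$,
$$\Big|\sum z_t\eta_t\Big|\le\frac{sR^2Q}2+\frac{\log(5/\delta)}s.$$
Choose $s=\sqrt{2\log(5/\delta)/(R^2q)}$. On the intersection of all these events, (14) yields
$$\|\widehat\theta-\theta\|\le\tfrac32\|\vartheta\|+2R\sqrt{2\log(5/\delta)/q}.$$
Together with (13) and $2\sqrt8<6$, this proves (4). □

### A.5 Lower Bounds

Let $m_K\le\sqrt{2\log K}$ be the mean of the maximum of $K$ independent standard Gaussians. We use the classical fact that this maximum has variance at most $C/\log K$ (see Boucheron & Thomas, 2012).

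**Proof of Theorem 5(a).** Draw all contexts independently from $\mathcal N(-\sigma m_Ke_1,\sigma^2I)$. Their law does not depend on $\theta$, so
$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})=\frac1{2R^2}\sum_{t\le n}\mathbb E_\theta\langle x_t,\theta-\theta'\rangle^2.$$

*The confidence term.* Work under $\theta_0$. Put $y_t=\max_a\langle e_1,x_{t,a}\rangle$ and $\Delta_t=y_t-\langle e_1,x_t\rangle\ge0$. Then $\mathbb Ey_t^2\le C\sigma^2/\log K$. The regret in round $t$ is $B\Delta_t/2$, so
$$\sum_t\mathbb E\Delta_t\le2\sigma n/(\log K)^{3/2}.$$
The gap $\Delta_t$ is at most the range $H_t$ of the $K$ first coordinates. For $H=C\sigma\sqrt{\log K}$ with $C$ large enough, a Gaussian union bound gives $\mathbb E[H_t^2\mathbf 1\{H_t>H\}]\le\sigma^2/K$. Hence $\mathbb E\Delta_t^2\le H\,\mathbb E\Delta_t+\sigma^2/K$, and
$$\sum_t\mathbb E\langle e_1,x_t\rangle^2\le2\sum_t\mathbb E(y_t^2+\Delta_t^2)\le\frac{C\sigma^2n}{\log K}.$$

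The estimator distinguishes $\theta_0$ from $\theta_0+3\varepsilon e_1$ with both error probabilities at most $\delta$. By the Bretagnolle–Huber inequality, their divergence is at least $\log(1/(4\delta))\ge\frac12\log(1/\delta)$. Therefore
$$n\ge\frac{cR^2\log K\log(1/\delta)}{\sigma^2\varepsilon^2}.$$

*The dimension term.* We use Assouad's argument with the parameters $4\varepsilon\omega/\sqrt d$, for $\omega\in\{\pm1\}^d$. An $\varepsilon$-accurate estimate has at most $d/16$ wrong signs. Since $\delta\le1/16$, the expected number of wrong signs is at most $d/8$.

The average total variation between neighboring parameters is therefore at least $3/4$. By Pinsker's and Jensen's inequalities, their average divergence is at least $9/8$. On the other hand, $\mathbb E\max_a\|x_{t,a}\|^2\le C\sigma^2(d+\log K)$, so that average is at most $C\varepsilon^2\sigma^2n(d+\log K)/(d^2R^2)$. Thus, for every policy,
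$$n\ge\frac{cR^2}{\sigma^2\varepsilon^2}\cdot\frac{d^2}{d+\log K}.\tag{15}$$
If $d\ge\log K$, this supplies the term $d$ in (6). Otherwise the confidence term already dominates it. □

**Proof of Theorem 5(b).** Scale so that $\sigma=R=1$. Put $k=\lceil n/\log K\rceil$, so that $d\le k\le\min\{n,2n/\log K\}$.

For the first $k$ rounds, use zero centers and the zero score. Set $M_1=\sum_{t\le k}r_tx_t$ and $v=M_1/\|M_1\|$. For the remaining rounds, use the centers $-m_Kv$ and the score $\langle v,x\rangle$.

Put $V=\lambda I+\sum_{t\le n}x_tx_t^\top$ and $M=\sum_{t\le n}r_tx_t$. The identity $V\widehat\theta_\lambda=M$ gives
$$\|\widehat\theta_\lambda\|\ge\langle v,M\rangle/\|Vv\|.\tag{16}$$

*The numerator.* Since $\theta=0$, the variable $\|M_1\|^2$ is a product of independent $\chi_k^2$ and $\chi_d^2$ variables. The bound $\mathbb P(\chi_j^2\le sj)\le\sqrt{es}$ shows that $\|M_1\|\ge c\sqrt{kd}$ with probability at least $0.9$. Given the first $k$ rounds, $\langle v,M-M_1\rangle$ is symmetric. Hence $\langle v,M\rangle\ge c\sqrt{kd}$ with probability at least $0.45$.

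*The denominator.* The first $k$ selected contexts are independent standard Gaussians. Their Gram matrix has expected operator norm at most $C(k+d)\le Ck$.

For $t>k$, write $x_t=s_tv+y_t$. Given the first phase, these rounds are independent and $\mathbb Es_t^2\le C/\log K$. The vector $y_t$ is standard Gaussian on $v^\perp$ and independent of $s_t$. Therefore
$$\mathbb E\Big\|\sum_{t>k}x_tx_t^\top v\Big\|\le\mathbb E\sum_{t>k}s_t^2+\mathbb E\Big\|\sum_{t>k}s_ty_t\Big\|\le Ck+C\sqrt{kd}\le Ck.$$
Since $\lambda\le k$, Markov's inequality gives $\|Vv\|\le Ck$ with probability at least $0.95$.

By (16), $\|\widehat\theta_\lambda\|\ge c\sqrt{d/k}$ with probability at least $0.4$. The claim follows from $k\le2n/\log K$. □

## B Limitations and Future Directions

**Bounded contexts.** Assumption 1 forces full support. It answers the request for a general information condition for a broad class of laws, but it does not cover the uniform sphere. Appendix A.6 of the LC-CLUB paper shows that convex scores can retain as little as order $K^{-2}$ there, so a result for the sphere must restrict the score or accept a weaker rate.

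**Scope of the lower bounds.** The examples use centers that grow with $K$, and those in Theorem 3(b) are unrestricted. Theorem 5 concerns fixed certification counts and the Euclidean accuracy of one agent's estimate. It is not a regret lower bound. Its part (b) uses a purpose-built linear score, and we do not know whether ridge regression suffers the same loss under LinUCB itself.

**Several convex regions.** A score that is the minimum of $r$ convex functions has rejection regions that are unions of $r$ convex sets. We do not know whether the total loss is then at most $r$ dimensions.
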